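# Minimax Optimality of Complex Correction for Noisy Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complex correction removes Gaussian measurement error from an entire score by adding simulated imaginary noise. With $n$ observations and $m$ simulations for each, its variance has the form $v_{\rm obs}/n+v_{\rm sim}/(nm)$. We ask whether better-chosen score evaluations can avoid the second term, and show that in high dimension they cannot. For every class defined by positive mean-square bounds on the input derivatives, this expression is exactly the dimension-free minimax risk, for every $n$ and $m$. Competing algorithms may be biased, nonlinear and adaptive, and may evaluate the score exactly at arbitrary complex points. With real evaluations only, the risk is infinite. It follows that complex-corrected stochastic gradient descent attains the optimal asymptotic constant for strongly convex objectives. We also locate a sharp noise threshold for factorial derivative bounds. Below variance $1/2$, a dimension-independent number of evaluations achieves any fixed accuracy. Between $1/2$ and $1$, a dimension-independent number of observations still suffices, but using them takes exponentially many evaluations.

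## 1 Introduction

Suppose that an objective $F(\theta)=\mathbb E\,\ell(\theta;Z)$ is to be minimized from observations $W=Z+U$, where $U\sim N(0,s^2I_d)$. At a fixed parameter, the task is to estimate $\mathbb Ef(Z)$ for the score $f=\nabla_\theta\ell(\theta;\cdot)$. Complex-corrected stochastic gradient descent (CCSGD) [3] uses the estimator of Novick and Stefanski [7],

$$G^{(n,m)}=\frac1{nm}\sum_{j=1}^n\sum_{l=1}^m\operatorname{Re}f(W_j+iV_{jl}),\qquad V_{jl}\sim N(0,s^2I_d). \tag{1.1}$$

Equation (4.2) of [3] splits its variance into an observation term and a simulation term.

The simulation term comes from noise that the algorithm itself injects, and it can be much larger than the observation term. One might hope to reduce it by importance sampling, quadrature, extrapolation from real points, or a surrogate fitted to earlier evaluations. Is the simulation variance a defect of (1.1), or a cost of the problem? We answer this through three results.

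1. *Exact risk.* Uniformly over dimensions, no algorithm with the same numbers of observations and evaluations improves the worst-case mean squared error of (1.1).
2. *Necessity of complex evaluations.* No algorithm restricted to real evaluations has finite dimension-free risk.
3. *A sharp threshold.* For factorial derivative bounds, the variance of (1.1) becomes unbounded at half the noise variance at which its observation term does. Beyond that point, every algorithm has cost exponential in the dimension.

## 2 Related work

**Table 1.** The closest results on Gaussian correction and on evaluation lower bounds.

| Work | Main result | Relation to this paper |
|---|---|---|
| Stefanski (1989); Novick–Stefanski (2002) [8, 7] | Unbiased Gaussian correction and its complex Monte Carlo form | The estimator shown here to be minimax. |
| Cook–Stefanski (1994) [4] | Simulation-extrapolation (SIMEX) | Uses real evaluations, so Theorem 4.2 applies. |
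| CCSGD (2026) [3] | Convergence, limit laws and the variance decomposition | Theorems 4.1 and 4.3 give matching lower bounds. |
| Dufraiche et al. (2026) [5] | SGD with the inverse Weierstrass transform | Computes the transform in closed form or by truncation. We bound the black-box cost of correction. |
| Wimmer–Wu–Zhang (2014) [11] | Trace estimation from values of a quadratic form | Exact optimum for linear, nonadaptive, unbiased rules; adaptive bounds up to constants. |
| Meyer–Swartworth–Woodruff (2025) [6] | Exponential lower bounds for Kronecker-structured queries | A different oracle problem, with a conditioning assumption on the queries. |

Gaussian correction is a series in iterated Laplacians, which are traces of derivative tensors. The nearest lower bounds are therefore those for trace estimation. Our use of rotational symmetry follows [11]. The variance calculation is the classical orthogonality behind the Bargmann transform [1]. The handling of adaptive queries under Gaussian priors is standard in information-based complexity [9]. Lemma A.1 uses the observation underlying Hermite's root-counting form: a conjugate pair of points contributes one positive and one negative square [2, Chapter 4].

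### Our contributions

1. *An exact constant against all algorithms.* We determine the joint cost of observations and evaluations, with no assumption of unbiasedness, linearity or well-conditioned queries. To our knowledge, no lower bound on the evaluation cost of corrected scores was previously known.
2. *Optimality of CCSGD.* With a standard step size, its last iterate has the best possible leading constant.
3. *An unconditional gap.* We exhibit a range of noise levels in which the data determine the target at a dimension-free rate, but extracting it has exponential cost.

## 3 Black-box correction

All functions below are entire on $\mathbb C^d$ and real on $\mathbb R^d$. We write $x\cdot x'=\sum_jx_jx_j'$, without conjugation, and $x^2=x\cdot x$. Tensor norms are Frobenius norms. The latent variable $Z$ has law $P$ and is independent of $U$, the level $s>0$ is known, and $Pf=\mathbb Ef(Z)$. Define

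$$e_k(f;z)=\sum_{|\alpha|=k}\frac{\|\partial^\alpha f(z)\|^2}{\alpha!}=\frac{\|D^kf(z)\|^2}{k!}.$$

**Assumption 3.1 (Derivative profile).** For a given sequence $b=(b_k)_{k\ge0}$ of positive numbers,

$$\mathbb E\|f(Z)-Pf\|^2\le b_0,\qquad \mathbb E\,e_k(f;Z)\le b_k\quad(k\ge1).$$

The condition involves only the clean score at the clean input. Let $\mathcal C_d(b)$ be the class of pairs $(f,P)$, with $f$ scalar, that satisfy it. Put

$$v_{\rm obs}=\sum_{k\ge0}b_ks^{2k},\qquad v_{\rm sim}=\sum_{k\ge1}(2^{k-1}-1)\,b_ks^{2k}.$$

**Definition 3.2 (Algorithms).** An $(n,M)$-algorithm receives $n$ independent copies of $W$. It chooses $M$ points $q\in\mathbb C^d$ in sequence, receives each value $f(q)$ exactly, and returns a real number $\hat\theta$. Each choice is a measurable function of the observations, the earlier replies and a random seed.

The minimax risk and its dimension-free version are

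$$R_d(n,M)=\inf_{\hat\theta}\sup_{(f,P)\in\mathcal C_d(b)}\mathbb E(\hat\theta-Pf)^2,\qquad R(n,M)=\sup_dR_d(n,M).$$

Adding an unused coordinate shows that $R_d$ is nondecreasing in $d$, so $R=\lim_dR_d$.

**Lemma 3.3 (Variance of complex correction).** Suppose Assumption 3.1 holds and $v_{\rm sim}<\infty$. Then $G^{(n,m)}$ is unbiased, and for scalar or vector-valued $f$,

$$\mathbb E\|G^{(n,m)}-Pf\|^2\le\frac{v_{\rm obs}}n+\frac{v_{\rm sim}}{nm}.$$

## 4 Main results

The profile $b$ is arbitrary unless specified. Appendix A contains the proofs.

**Theorem 4.1 (Exact minimax risk).** For all $n,M\ge1$,

$$R(n,M)\ge\frac{v_{\rm obs}}{\min(n,M)}+\frac{v_{\rm sim}}M,$$

where the right side may be infinite. Equality holds if $M\le n$ or $n$ divides $M$. In particular,

$$R(n,nm)=\frac{v_{\rm obs}}n+\frac{v_{\rm sim}}{nm}.$$

The mechanism is easiest to see for $s=1$. A radial polynomial $\rho((q-z)^2/d)$ has vanishing derivative norms at the latent point $z$ as $d\to\infty$, so Assumption 3.1 barely constrains it. At $q=W+\sqrt d\,x$, an algorithm that cannot locate $z$ sees approximately $\rho(1+x^2)$. The target $\rho(0)$ therefore lies at $x^2=-1$, which is where (1.1) looks. Real points do not reach it.

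**Theorem 4.2 (Real evaluations).** If queries are restricted to $\mathbb R^d$, the dimension-free minimax risk is infinite for all $n$ and $M$.

For optimization, fix $0<\mu\le L$ and $0<D<\infty$. Consider problems in which $F$ is $\mu$-strongly convex and $L$-smooth, with $\|\theta^*\|\le D$. Require that, for every $\theta$, the score $g(\theta;\cdot)=\nabla_\theta\ell(\theta;\cdot)$ has mean $\nabla F(\theta)$ and satisfies Assumption 3.1. An algorithm now queries $g(\theta;q)$ at pairs $(\theta,q)$ of its choice. Let $R^{\rm opt}(n,M)$ be the supremum, over parameter and input dimensions, of the minimax value of $\mathbb E\|\hat\theta-\theta^*\|^2$.

**Theorem 4.3 (Strong convexity).** Suppose $v_{\rm sim}<\infty$. For each fixed $m\ge1$,

$$\lim_{n\to\infty}n\,R^{\rm opt}(n,nm)=\frac1{\mu^2}\Big(v_{\rm obs}+\frac{v_{\rm sim}}m\Big).$$

The limit is attained by the last iterate of CCSGD,

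$$\theta_1=0,\qquad\theta_{j+1}=\theta_j-\frac1{\mu(j+\gamma)}\cdot\frac1m\sum_{l=1}^m\operatorname{Re}g(\theta_j;W_j+iV_{jl}),\qquad\gamma=\frac{L-\mu}{2\mu}.$$

It can happen that $v_{\rm obs}$ is finite and $v_{\rm sim}$ is infinite. The last result quantifies this case.

**Theorem 4.4 (Exponential cost).** Let $b_k=1$ for all $k$, and let $1/2<s^2<1$.

(i) There are $C,\vartheta>0$, depending only on $s$, such that on $\mathcal C_d(b)$,

$$\mathbb E|G^{(n,m)}-Pf|\le\frac1{\sqrt{n(1-s^2)}}+\frac{C^d}{(nm)^\vartheta}.$$

(ii) For every $B>0$ there are $c>0$ and $d_0$ with the following property. If $d\ge d_0$ and $n,M\le e^{cd}$, every $(n,M)$-algorithm satisfies

$$\sup_{(f,P)\in\mathcal C_d(b)}\mathbb E|\hat\theta-Pf|\ge B.$$

## 5 Explicit risks

**Bounded frequencies.** Take $b_k=a^{2k}/k!$. For every $P$, the class contains the sine networks $\sum_ja_j\sin(w_j\cdot z+d_j)$ with $\sum_j|a_j|\le1$ and $\|w_j\|\le a$. Theorem 4.1 gives

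$$R(n,nm)=\frac{e^{a^2s^2}}n+\frac{(e^{a^2s^2}-1)^2}{2nm}.$$

To come within a factor of two of the observation term over this class, any algorithm needs at least $\cosh(a^2s^2)-1$ evaluations per observation.

**Factorial derivative bounds.** Take $b_k=1$, so that $\mathbb E\|D^kf(Z)\|^2\le k!$ for $k\ge1$. The class contains $e^{-(w\cdot z)^2/2}$ for $\|w\|\le1$. Indeed, Fourier inversion bounds the $k$th derivative of $e^{-x^2/2}$ by the $k$th absolute moment of a standard normal, which is at most $\sqrt{k!}$. For $s^2<1/2$,

$$R(n,nm)=\frac1{n(1-s^2)}\Big(1+\frac{s^4}{m(1-2s^2)}\Big),$$

and the risk is infinite for $s^2\ge1/2$. At any fixed mean absolute error, the least sufficient $n+M$ is thus bounded in $d$ for $s^2<1/2$ and equals $e^{\Theta(d)}$ for $1/2<s^2<1$. In both ranges, $n$ alone can be taken independent of $d$.

## 6 Further work

The lower bounds are worst-case statements about access to function values, and the classes place no restriction on the spread of $Z$. They do not exclude gains from known structure, such as a formula that integrates out $V$. We have not determined $R_d$ for fixed $d$, the best exponent in Theorem 4.4, or the growth of the cost at $s^2=1/2$. It is also open whether the non-Gaussian conjugate perturbations described in [3] are optimal in the same sense.

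## A Proofs of the main results

### A.1 Proof of Lemma 3.3

*Proof.* It suffices to treat each component of $f$. Put $X=U+iV$ and $h(w)=\mathbb E\operatorname{Re}f(w+iV)$. For nonzero multi-indices, circular symmetry gives

$$\mathbb EX^\alpha=0,\qquad\mathbb E[\operatorname{Re}X^\alpha\operatorname{Re}X^{\alpha'}]=\tfrac12(2s^2)^{|\alpha|}\alpha!\,\mathbf 1_{\alpha=\alpha'}.$$

The variables $\mathbb E[X^\alpha\mid U]$ are orthogonal Hermite polynomials with second moments $s^{2|\alpha|}\alpha!$. Since $v_{\rm sim}<\infty$, the Taylor series of $f(Z+X)$ about $Z$ converges in $L^2$. This proves unbiasedness and gives

$$\operatorname{Var}G^{(1,1)}=\operatorname{Var}f(Z)+\sum_{k\ge1}2^{k-1}s^{2k}\,\mathbb Ee_k(f;Z),$$

$$\operatorname{Var}h(W)=\operatorname{Var}f(Z)+\sum_{k\ge1}s^{2k}\,\mathbb Ee_k(f;Z). \tag{A.1}$$

Conditioning on the observations shows that

$$\operatorname{Var}G^{(n,m)}=\frac{\operatorname{Var}h(W)}n+\frac{\operatorname{Var}G^{(1,1)}-\operatorname{Var}h(W)}{nm}.$$

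Apply Assumption 3.1 term by term. $\square$

### A.2 Preparatory lemmas

Let $\mathcal T_M$ be the set of real-linear functionals

$$Tp=\operatorname{Re}\sum_{j=1}^Mw_j\,p(q_j)$$

with complex weights $w_j$ and nodes $q_j$. It is preserved when $p$ is translated by a real vector or multiplied by a fixed function. We apply $T$ to tensors entrywise.

**Lemma A.1 (Trace bound).** For $T\in\mathcal T_M$ and real polynomials $p_1,\dots,p_r$,

$$\Big|\sum_kT(p_k^2)\Big|\le\sqrt M\Big(\sum_{k,l}T(p_kp_l)^2\Big)^{1/2}.$$

*Proof.* Write $\sqrt{w_j}\,(p_k(q_j))_k=u_j+iv_j$ with real vectors $u_j,v_j$. The matrix $A=(T(p_kp_l))$ equals $\sum_j(u_ju_j^\top-v_jv_j^\top)$. It therefore has at most $M$ positive eigenvalues, and their sum is at most $\sqrt M\|A\|$. The same holds for $-A$. $\square$

Let $X_0$ be standard normal. Put $H_B(x)=\min(x^2,B)$ and $\Psi_B(v)=\mathbb EH_B(\sqrt v\,X_0)$.

**Lemma A.2 (Gaussian conditioning).** Let a scalar $t$ and a real polynomial $\Phi$ of bounded degree be jointly Gaussian. Suppose $\operatorname{Var}(t-T\Phi)\ge v_0$ for every $T\in\mathcal T_M$ whose nodes are permitted queries. Then every algorithm making $M$ queries to $\Phi$ satisfies $\mathbb EH_B(\hat\theta-t)\ge\Psi_B(v_0)$.

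*Proof.* Fix the seed. Each node is a function of earlier replies. By induction, the posterior is the one obtained by treating the realized nodes as fixed in advance. Thus $t$ is conditionally normal. Its conditional variance is the minimum of $\operatorname{Var}(t-T\Phi)$ over functionals with those nodes, which is at least $v_0$. An interval of given length has the largest normal probability when centered at the mean, so the conditional loss is at least $\Psi_B(v_0)$. $\square$

Fix $a_0,\dots,a_K>0$. Let $\Gamma_k\in(\mathbb R^d)^{\otimes k}$ have independent standard normal entries, and define

$$\xi(x)=\sum_{k=0}^K\sqrt{a_k}\,\langle\Gamma_k,x^{\otimes k}\rangle,\qquad c_l(\kappa)=\sum_{k=l}^K\binom kl a_k\kappa^{k-l}.$$

Define $\xi^\kappa$ in the same way with $c_k(\kappa)$ in place of $a_k$. The covariances of $\xi$ and $\xi^\kappa$ are $\sum_ka_k(x\cdot x')^k$ and $\sum_ka_k(\kappa+x\cdot x')^k$.

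**Lemma A.3 (Hiding the center).** Fix $M$, $\kappa>0$ and a real polynomial $\rho$ of degree at most $K/2$. For an independent $u\sim N(0,\kappa I_d/d)$, put

$$\phi(x)=\xi(x+u)+\rho((x+u)^2),\qquad\tilde\phi(x)=\xi^\kappa(x)+\rho(\kappa+x^2).$$

The total variation distance between the transcripts of $M$ queries to $\phi$ and to $\tilde\phi$ tends to zero as $d\to\infty$, uniformly over algorithms.

*Proof.* Take $d\ge2M$ and fix the seed. Before each query, extend a real orthonormal list by two vectors, so that query $j$ lies in the complex span of $v_1,\dots,v_{2j}$.

The law of $\phi$ is rotation invariant, so we may replace $\phi$ by $\phi\circ O$ for an independent Haar orthogonal matrix $O$. Given $\phi$ and $Ov_1,\dots,Ov_l$, the vector $v_{l+1}$ is determined, and $Ov_{l+1}$ is uniform on the unit sphere orthogonal to the earlier images. Hence $(Ov_l)_{l\le2M}$ is a uniform frame independent of $\phi$.

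The polynomial $y\mapsto\phi(\sum_ly_lOv_l)$ thus has the law of the restriction of $\phi$ to the first $2M$ coordinates. It determines the transcript, by the same map for $\phi$ and $\tilde\phi$. It remains to compare the two restrictions.

Write $u=(u',u'')$ with $u'\in\mathbb R^{2M}$. Given $u$, the restriction of $\phi$ is Gaussian with mean $\rho((x+u')^2+\|u''\|^2)$ and covariance

$$\sum_ka_k\big((x+u')\cdot(x'+u')+\|u''\|^2\big)^k.$$

In probability, $u'\to0$ and $\|u''\|^2\to\kappa$. The mean and covariance therefore converge to those of the restriction of $\tilde\phi$. That Gaussian law is nondegenerate on polynomials of degree at most $K$ in $2M$ variables, because every $c_l(\kappa)$ is positive. Convergence in total variation follows. $\square$

### A.3 Reduction to a Gaussian experiment

Rescaling the input replaces $b_k$ by $b_ks^{2k}$, so assume $s=1$.

**The instance.** Fix $0<\varepsilon<1$, integers $J,N\ge1$, and $\kappa,\Lambda,\delta>0$. Set $K=2J+1$ and $a_k=(1-\varepsilon)b_k$. Draw the following independently:

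- a univariate polynomial $\rho$ of degree at most $J$, with jointly Gaussian coefficients whose law does not depend on $d$;
- copies $\xi_y$ of $\xi$ and centers $\zeta_y\sim N(0,\kappa I_d/d)$, for $y=1,\dots,N$;
- a polynomial $Q(x,x_0)$ in $d+1$ variables, with independent standard normal coefficients on all monomials of degree at most $K+N$.

Let $\lambda_1,\dots,\lambda_N$ be the Lagrange polynomials for the nodes $1,\dots,N$, and let $\Pi(x_0)=\prod_y(x_0-y)$. Put $t=\rho(0)$ and

$$\phi_y(x)=\xi_y(x-\zeta_y)+\rho((x-\zeta_y)^2),\qquad\Phi=\sum_y\lambda_y(x_0)\phi_y(x)+\Lambda\,\Pi(x_0)\,Q(x,x_0).$$

The instance in dimension $d+1$ is $f(q,q_0)=\Phi(q/\sqrt d,\delta q_0)$, with $P$ uniform on the points $z_y=(\sqrt d\,\zeta_y,y/\delta)$. The term containing $Q$ vanishes at these points and masks queries that mix several $\phi_y$.

**The experiment.** Reveal to the algorithm the label $y$ of each observation. The labels are distinct except with probability at most $n^2/N$. On that event, given the data, the centers are independent with laws $N(\bar\zeta_y,\kappa_yI_d/d)$. Here $\bar\zeta_y$ is a function of the data, and

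$$\kappa_y=\kappa':=\frac\kappa{1+\kappa}\ \text{ for observed }y,\qquad\kappa_y=\kappa\ \text{ otherwise}.$$

Let $\tilde\Phi$ be obtained from $\Phi$ by replacing each $\phi_y$ with

$$\xi_y^{\kappa_y}(x-\bar\zeta_y)+\rho\big(\kappa_y+(x-\bar\zeta_y)^2\big),$$

using independent fields. Given the data, $(t,\tilde\Phi)$ is jointly Gaussian. Variances involving $\tilde\Phi$ are conditional on the data.

For $0<D\le\infty$, let $R^D$ be the dimension-free risk restricted to $|Pf|\le D$, with either complex or real queries permitted.

**Lemma A.4 (Reduction).** Suppose that, for every $d$ and all data with distinct labels,

$$\liminf_{\Lambda\to\infty}\ \inf_T\operatorname{Var}(t-T\tilde\Phi)\ge v_0,$$

where $T\in\mathcal T_M$ has permitted nodes. Then, for every $B>0$,

$$R^D(n,M)\ge\Psi_B(v_0)-B\,\mathbb P(|t|>D/2)-\epsilon_N.$$

The sequence $\epsilon_N\to0$ depends only on $n,B,D,\varepsilon,b_0$.

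*Proof.* The values $f(z_y)-t$ are independent $N(0,a_0)$ variables. Hence $\mathbb E(Pf-t)^2\le b_0/N$, and $\operatorname{Var}f(Z)\le b_0$ except with probability at most $\mathbb P(\chi_N^2>N/(1-\varepsilon))$.

For $k\ge1$, as $\delta\to0$ the derivatives involving $q_0$ vanish. Thus $e_k(f;z_y)$ tends to the value of $e_k$ at the origin for

$$q\mapsto\xi_y(q/\sqrt d)+\rho(q^2/d).$$

This limit does not depend on $\Lambda$ and is zero for $k>K$. For $k\le K$, the first summand has $e_k$ equal to $a_kk!\,d^{-k}$ times a chi-squared variable with $\binom{d+k-1}k$ degrees of freedom. This tends to $a_k<b_k$ in probability. The second summand is negligible, because

$$e_{2j}\big((q^2/d)^j;0\big)\le(2j)!\,d^{-2j}\|I_d^{\otimes j}\|^2=(2j)!\,d^{-j}.$$

The degree of $f$ is bounded and every $b_k$ is positive. So all constraints with $k\ge1$ hold with probability tending to one, as $\delta\to0$ and then $d\to\infty$.

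Let $E$ be the event that $(f,P)\in\mathcal C_{d+1}(b)$ and $|Pf|\le D$. Since $H_B$ is $2\sqrt B$-Lipschitz, the worst-case risk of any algorithm is at least

$$\mathbb EH_B(\hat\theta-t)-2\sqrt{Bb_0/N}-B\,\mathbb P(E^c).$$

Also $\mathbb P(|Pf|>D)\le\mathbb P(|t|>D/2)+4b_0/(ND^2)$.

Now condition on $\rho$ and on data with distinct labels. A query to $\Phi$ can be answered with one query to each $\phi_y$. Apply Lemma A.3 to the independent functions $\phi_y(\bar\zeta_y+\cdot)$ one at a time, treating the others and $Q$ as part of the seed. By dominated convergence over $\rho$, replacing $\Phi$ by $\tilde\Phi$ changes the expected loss by $o(1)$ as $d\to\infty$. This error is uniform over algorithms, $\Lambda$ and $\delta$.

Apply Lemma A.2 to $\tilde\Phi$, and discard repeated labels at a cost of at most $Bn^2/N$. Finally let $\delta\to0$, then $\Lambda\to\infty$ using Fatou's lemma, and then $d\to\infty$. $\square$

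### A.4 Exact minimax risk

*Proof of Theorem 4.1.* The upper bounds follow from Lemma 3.3, applied to $G^{(M,1)}$ or $G^{(n,M/n)}$.

For the lower bound, put $n_*=\min(n,M)$, $c_l=c_l(1)$, and

$$v=\frac{c_0}{n_*}+\frac1M\sum_{j=1}^Jc_{2j},\qquad\bar\rho(1+u)=\frac1v\Big(\frac{c_0}{n_*}+\frac1M\sum_{j=1}^Jc_{2j}(-u)^j\Big).$$

Then $\bar\rho(0)=1$. Choose $\rho=t\bar\rho$ with $t\sim N(0,\tau^2)$, and write $\rho_j(\kappa)=\bar\rho^{(j)}(\kappa)/j!$. We have $\tilde\Phi=tS+\Xi$, where $\Xi$ is centered and independent of $t$, and

$$S=\sum_y\sum_{j=0}^J\rho_j(\kappa_y)\,\lambda_y(x_0)\big((x-\bar\zeta_y)^2\big)^j.$$

For $T\in\mathcal T_M$, define

$$A_{y,l}=T\big(\lambda_y(x_0)(x-\bar\zeta_y)^{\otimes l}\big),\qquad\Delta^2=\sum_pT(\Pi p)^2,$$

where $p$ runs over the monomials of $Q$. Regard $A_{y,2j}$ as a $d^j\times d^j$ matrix. Then

$$TS=\sum_{y,j}\rho_j(\kappa_y)\operatorname{tr}A_{y,2j},\qquad\operatorname{Var}(T\Xi)=\sum_{y,l}c_l(\kappa_y)\|A_{y,l}\|^2+\Lambda^2\Delta^2. \tag{A.2}$$

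**Sharing the evaluation budget.** Fix $j\le J$ and a set $Y$ of labels. Apply Lemma A.1 to all entries of the tensors $\lambda_y(x_0)(x-\bar\zeta_y)^{\otimes j}$ with $y\in Y$. The polynomial $\Pi$ divides $\lambda_y\lambda_{y'}-\mathbf 1_{y=y'}\lambda_y$, with a quotient of degree less than $N$. So the matrix in that lemma differs entrywise by $O(\Delta)$ from the block-diagonal matrix with blocks $A_{y,2j}$. Consequently

$$\Big|\sum_{y\in Y}\operatorname{tr}A_{y,2j}\Big|\le\sqrt M\Big(\sum_{y\in Y}\|A_{y,2j}\|^2\Big)^{1/2}+C\Delta. \tag{A.3}$$

The constant may depend on $d,N,J$ and the data, but not on $T$ or $\Lambda$. If $j=0$ and $Y$ is the set of $n$ observed labels, Cauchy–Schwarz allows $n_*$ in place of $M$.

Use (A.3) separately for observed and unobserved labels. By (A.2) and Cauchy–Schwarz,

$$(TS)^2\le(I_\kappa+C'\Lambda^{-2})\operatorname{Var}(T\Xi),$$

where

$$I_\kappa=\frac{n_*\rho_0(\kappa')^2}{c_0(\kappa')}+M\sum_{j=1}^J\frac{\rho_j(\kappa')^2}{c_{2j}(\kappa')}+M\sum_{j=0}^J\frac{\rho_j(\kappa)^2}{c_{2j}(\kappa)}.$$

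Minimizing over the real number $TS$ gives

$$\operatorname{Var}(t-T\tilde\Phi)=\tau^2(1-TS)^2+\operatorname{Var}(T\Xi)\ge\big(\tau^{-2}+I_\kappa+C'\Lambda^{-2}\big)^{-1}.$$

Lemma A.4 therefore applies with $v_0=(\tau^{-2}+I_\kappa)^{-1}$. This does not depend on $N$, so we may let $N\to\infty$.

**Identifying the constant.** Let $\kappa\to\infty$. The last sum in $I_\kappa$ is $O(1/\kappa)$, since $\rho_j(\kappa)=O(\kappa^{J-j})$ and $c_{2j}(\kappa)\ge a_K\kappa^{2J+1-2j}$. Also $\kappa'\to1$, so the choice of $\bar\rho$ gives $I_\kappa\to1/v$. The binomial theorem gives

$$c_0=\sum_{k=0}^Ka_k,\qquad\sum_{j=1}^Jc_{2j}=\sum_{k=1}^K(2^{k-1}-1)a_k.$$

Thus $v\to v_*:=v_{\rm obs}/n_*+v_{\rm sim}/M$ as $J\to\infty$ and $\varepsilon\to0$. We have proved

$$R^D(n,M)\ge\Psi_B\big((\tau^{-2}+v_*^{-1})^{-1}\big)-B\,\mathbb P(\tau|X_0|>D/2). \tag{A.4}$$

Take $D=\infty$, and let $B\to\infty$ and then $\tau\to\infty$. $\square$

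### A.5 Real evaluations

*Proof of Theorem 4.2.* In Section A.3, take $\kappa=1$, $J=NM$, and

$$\rho(u)=\tau\sum_{j=0}^J\gamma_j(2u-1)^j,$$

with independent standard normal $\gamma_j$. Every $\kappa_y$ is at least $1/2$. If $T$ has real nodes, $T\tilde\Phi$ therefore depends on $\rho$ only through $J$ sums $\sum_j\gamma_ju_l^j$, with $u_l\ge0$.

Let $p$ be the coefficient vector of $\prod_{l=1}^J(u-u_l)$. The variable $\langle p,\gamma\rangle$ is uncorrelated with $T\tilde\Phi$. Its covariance with $t=\rho(0)$ has absolute value

$$\tau\prod_l(1+u_l)=\tau\|p\|_1\ge\tau\|p\|_2.$$

Hence $\operatorname{Var}(t-T\tilde\Phi)\ge\tau^2$. Apply Lemma A.4 with $D=\infty$; its error $\epsilon_N$ does not depend on $J$. Let $N$, $B$ and $\tau$ tend to infinity in that order. $\square$

### A.6 Strong convexity

*Proof of Theorem 4.3.* Put $v_m=v_{\rm obs}+v_{\rm sim}/m$ and $u_j=\mathbb E\|\theta_j-\theta^*\|^2$. Every step size $\eta$ is at most $2/(\mu+L)$, so an exact gradient step contracts the distance to $\theta^*$ by $1-\mu\eta$. Lemma 3.3 gives

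$$(j+\gamma)^2u_{j+1}\le(j+\gamma-1)^2u_j+v_m/\mu^2.$$

Summing yields $u_{n+1}\le(\gamma^2D^2+nv_m/\mu^2)/(n+\gamma)^2$, which proves the upper bound.

For the lower bound, take $\ell(\theta;z)=\mu\theta^2/2-\theta f(z)$ with $\theta\in\mathbb R$. Its score satisfies Assumption 3.1 whenever $f$ does. A score query is equivalent to a query to $f$, and $\theta^*=Pf/\mu$. Use (A.4) with $\mu D$ in place of $D$, $\tau^2=\tau_0^2/n$ and $B=B_0/n$. This gives

$$\liminf_{n\to\infty}n\mu^2R^{\rm opt}(n,nm)\ge\Psi_{B_0}\big((\tau_0^{-2}+v_m^{-1})^{-1}\big).$$

Let $B_0,\tau_0\to\infty$. $\square$

### A.7 Exponentially many evaluations suffice

*Proof of Theorem 4.4(i).* Choose $1<p<2$ and $\lambda<1$ with $ps^2<\lambda$. For $X=U+iV$, Cauchy–Schwarz gives

$$\sum_{\alpha\ne0}\frac{|\partial^\alpha f(Z)X^\alpha|}{\alpha!}\le\Big(\sum_{k\ge1}\lambda^ke_k(f;Z)\Big)^{1/2}e^{\|X\|^2/(2\lambda)}.$$

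The right side has $p$th moment at most $(\lambda/(1-\lambda))^{p/2}(1-ps^2/\lambda)^{-d}$. The Taylor series thus converges in $L^p$ and may be conditioned termwise. It follows that $h(W)$ is unbiased and satisfies (A.1), so its variance is at most $1/(1-s^2)$. Moreover, $\mathbb E|G^{(1,1)}-h(W)|^p\le C^d$.

The von Bahr–Esseen inequality [10] states that $\mathbb E|\sum_jY_j|^p\le2\sum_j\mathbb E|Y_j|^p$ for independent centered variables and $1\le p\le2$. Applied conditionally on the observations, it gives

$$\mathbb E\Big|G^{(n,m)}-\frac1n\sum_jh(W_j)\Big|^p\le2C^d(nm)^{1-p}.$$

The claim follows with $\vartheta=1-1/p$. $\square$

### A.8 The exponential lower bound

Rescale so that $s=1$ and $b_k=r^{-k}$, where $1<r<2$. Let $X\in\mathbb C^d$ have independent $N(0,r/2)$ real and imaginary coordinates. Orthogonality of monomials gives

$$\|f\|_r^2:=\sum_{k\ge0}r^ke_k(f;0)=\mathbb E|f(X)|^2.$$

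Fix $r<r_1<r_2<2$. For a small $\sigma>0$, put

$$a=\frac{r_1+r_2}{r_2-r_1},\qquad\varepsilon=\frac{r_1-r}{8\log a},\qquad J=\lceil\varepsilon\sigma d\rceil.$$

Constants $C$ in this subsection depend only on $r,r_1,r_2$.

**A flat bump.** Define

$$\chi(u)=\frac{r_2e^{-r_1u}-r_1e^{-r_2u}}{r_2-r_1},\qquad\psi(q)=\chi\Big(\frac{\sigma q^2}{2J}\Big)^J.$$

Expanding the power gives

$$\psi(q)=\sum_j\psi_je^{-\beta_jq^2/2},\qquad r_1\sigma\le\beta_j\le r_2\sigma,\qquad\sum_j|\psi_j|=a^J. \tag{A.5}$$

The function $\chi$ has exponential type, with $\chi(0)=1$ and $\chi'(0)=0$. Hence $\log(1+|\chi(u)-1|)\le C\min(|u|^2,|u|)$, and

$$|\psi(X)-1|\le e^{C\sigma Y}-1,\qquad Y=\min(|X^2|^2/d,\ |X^2|).$$

The real and imaginary parts of $X^2$ are sums of $d$ independent centered subexponential variables. Bernstein's inequality gives $\mathbb P(Y>y)\le4e^{-y/C}$. Therefore

$$\sup_d\|\psi-1\|_r\to0\qquad(\sigma\to0). \tag{A.6}$$

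For fixed $d$ and small $\sigma$, (A.5) and dominated convergence also give

$$\|\psi(\cdot+z)\|_r\to0\qquad(z\in\mathbb R^d,\ \|z\|\to\infty). \tag{A.7}$$

**A stationary field.** With $\Gamma_k$ as in Section A.2, now let

$$\xi(q)=e^{-\sigma q^2/2}\sum_{k\ge0}\sqrt{\sigma^k/k!}\,\langle\Gamma_k,q^{\otimes k}\rangle.$$

This Gaussian entire function has covariance $e^{-\sigma(q-q')^2/2}$, so its law is invariant under real translations. Since $\mathbb E|\xi(q)|^2=e^{2\sigma\|\operatorname{Im}q\|^2}$, we have $\mathbb E\|\xi\|_r^2=(1-2r\sigma)^{-d/2}$. For $T\in\mathcal T_M$, put

$$A_k=T(e^{-\sigma q^2/2}q^{\otimes k}),\qquad\|T\|^2=\operatorname{Var}(T\xi)=\sum_k\frac{\sigma^k}{k!}\|A_k\|^2.$$

By polynomial interpolation, $\|T\|=0$ only if $T=0$.

**Lemma A.5 (Visibility of a displaced bump).** For sufficiently small $\sigma$, all $\beta\in[r_1\sigma,r_2\sigma]$, $T\in\mathcal T_M$ and $U\sim N(0,I_d)$,

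$$\mathbb E\Big[\big(Te^{-\beta(\cdot+U)^2/2}\big)^2\Big]\le CM(1+2\beta)^{-d/2}\|T\|^2.$$

*Proof.* Put $\omega=\beta^2/(1+2\beta)$. Gaussian integration gives

$$\mathbb E\,e^{-\beta(q+U)^2/2-\beta(q'+U)^2/2}=(1+2\beta)^{-d/2}e^{-(\beta-\omega)(q^2+q'^2)/2+\omega q\cdot q'}.$$

The functional $T$ is a finite linear combination of evaluations at its nodes and their conjugates. Applying it in both variables shows that the expectation in the lemma equals

$$(1+2\beta)^{-d/2}\sum_l\frac{\omega^l}{l!}\|B_l\|^2,\qquad B_l=T(e^{-(\beta-\omega)q^2/2}q^{\otimes l}).$$

Put $\nu=\beta-\omega-\sigma$. For small $\sigma$, we have $0\le\nu\le(r_2-1)(\sigma-\omega)$.

Absorb $e^{-\sigma q^2/2}$ and one entry of $q^{\otimes l}$ into the weights of $T$, and apply Lemma A.1 to the entries of $q^{\otimes j}$. Summing the squares over the entries of $q^{\otimes l}$ gives

$$\big\|T\big(e^{-\sigma q^2/2}(q^2)^jq^{\otimes l}\big)\big\|\le\sqrt M\,\|A_{l+2j}\|.$$

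Expand $e^{-\nu q^2/2}$ and use $(2j)!\le4^j(j!)^2$. Since $r_2-1<1$, Cauchy–Schwarz yields

$$\|B_l\|^2\le M\Big(\sum_j\frac{\nu^j\|A_{l+2j}\|}{\sqrt{(2j)!}}\Big)^2\le CM\sum_j\frac{(\sigma-\omega)^{2j}}{(2j)!}\|A_{l+2j}\|^2.$$

The result follows from the binomial bound

$$\sum_{l+2j=k}\frac{\omega^l(\sigma-\omega)^{2j}}{l!\,(2j)!}\le\frac{\sigma^k}{k!}.\qquad\square$$

*Proof of Theorem 4.4(ii).* Set $t=2+5B$. Using (A.6), fix $\sigma$ so small that the preceding estimates hold and

$$t\sup_d\|\psi-1\|_r\le\tfrac14,\qquad(1+2r_1\sigma)(1-2r\sigma)\ge e^{(r_1-r)\sigma}.$$

Let $N=100n^2$ and $\eta^2=(1-2r\sigma)^{d/2}/400$. Draw $z_1,\dots,z_N$ independently from $N(0,\kappa I_d)$, and let $P$ be uniform on them. Consider

$$f_j=\eta\xi+jt\sum_y\psi(\cdot-z_y),\qquad j=0,1.$$

**Admissibility.** By Markov's inequality, $N^{-1}\sum_y\|\eta\xi(z_y+\cdot)\|_r^2\le1/4$ with probability at least $0.99$. For large $\kappa$, (A.7) shows that, with probability at least $0.99$,

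$$t\sum_{y'\ne y}\|\psi(\cdot+z_y-z_{y'})\|_r\le\tfrac14\quad\text{for every }y.$$

When both events occur, the triangle inequality gives $N^{-1}\sum_y\|f_j(z_y+\cdot)-jt\|_r^2\le1$. Hence, with probability at least $0.98$,

$$(f_j,P)\in\mathcal C_d(b),\qquad|Pf_j-jt|\le1. \tag{A.8}$$

**Indistinguishability.** Reveal one noisy point $W_y=z_y+U_y$ for every $y$. These points simulate the actual sample unless a label repeats, which has probability at most $0.005$. For large $\kappa$, the law of $(W_y,U_y)_y$ is within total variation $0.005$ of the law in which all $W_y\sim N(0,\kappa I_d)$ and $U_y\sim N(0,I_d)$ are independent. We work under the latter law, so that

$$S:=f_1-f_0=t\sum_y\psi(\cdot-W_y+U_y).$$

Condition on $(W_y,U_y)_y$ and the seed. Orthonormalize the real and imaginary parts of the successive evaluations in the norm $\|T\|$, omitting dependent ones. This produces at most $2M$ functionals $T_l\in\mathcal T_M$, whose values determine the transcript. Given the earlier values, $T_lf_j$ has law $N(jT_lS,\eta^2)$. By the chain rule, the Kullback–Leibler divergence between the conditional transcript laws is

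$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_1)=\frac1{2\eta^2}\,\mathbb E_0\sum_l(T_lS)^2.$$

Under $f_0$, the functionals $T_l$ and the points $W_y$ are jointly independent of $(U_y)_y$. Average over the conditioning, and use (A.5), Lemma A.5, translation invariance and Minkowski's inequality. The mean divergence is at most

$$Ct^2N^2M^2a^{2J}\big[(1+2r_1\sigma)(1-2r\sigma)\big]^{-d/2}\le Ct^2n^4M^2e^{-(r_1-r)\sigma d/4}.$$

Take $c=(r_1-r)\sigma/25$. If $n,M\le e^{cd}$, this bound tends to zero as $d\to\infty$. By Pinsker's inequality and the two approximations above, the output laws in the original experiment are within total variation $0.1$ for large $d$.

It follows that, for some $j$, $|\hat\theta-jt|\ge t/2$ with probability at least $0.45$ under $f_j$. Together with (A.8), this shows that the worst-case mean absolute error is at least $0.4(t/2-1)=B$. $\square$
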